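# A Short Correctness Proof for Loopy Planning in Finite Stochastic Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandor, an algorithm of Treszkai and Belle, searches for a finite-state controller of bounded size that stops in a goal state with at least a prescribed probability. Their argument for its soundness and completeness decomposes looping histories and runs through ten lemmas. We give a complete proof in three short lemmas, with no decomposition of histories and no geometric series. It rests on one invariant: the search only ever replaces a state by a distribution that has the same outcome probabilities and is no further from termination. The proof covers every finite environment and every exploration order, and allows an additional bound on the probability of termination. We assume exact arithmetic and make a few explicit corrections to the printed pseudocode, chiefly to stop it from counting a non-terminating loop twice.

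*Keywords:* Controller synthesis; Plans with loops; Stochastic domains; AND-OR search; State elimination

## 1. Introduction

A finite-state controller (FSC) lets an agent repeat an action until it works. When actions are noisy, even a small controller can have infinitely many runs, of which some reach the goal, some stop elsewhere, and some never stop. A planner has to weigh all of them after simulating only finitely many.

Treszkai and Belle [8] address this with Pandor, a probabilistic version of the AND-OR search of Hu and De Giacomo [7]. They require the planner to do three things:

- **D1.** tolerate runs that miss the goal;
- **D2.** account for the goal probability contributed by loops;
- **D3.** detect loops that together prevent termination, although each can be left.

Their main result [8, Theorem 3] is that Pandor is *sound* (every controller it returns meets the probability threshold) and *complete* (it finds such a controller if one exists within the size bound). To show this, they identify families of histories whose likelihoods the program variables approximate, and track these families as the search proceeds.

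In this paper we show that one need not know which histories a variable counts. The variables are coefficients of linear equations, one for each state on the search stack, and returning from a call solves one equation and substitutes it into the previous one. This preserves outcome probabilities, which handles D1 and D2. If an equation degenerates to $u=u$, a comparison of shortest paths shows that $u$ cannot terminate, which handles D3. The only probabilistic tool is conditioning on the first step.

Our theorems make the same assertions as Theorems 3 and 4 of [8], for the same inputs. They concern Pandor in exact arithmetic with the corrections in Section 4, where we also show that the printed code needs correcting.

## 2. Problem formalisation

We use the setting of [8], whose correctness measures go back to [2].

**Definition 1.** A *planning problem* $\mathcal P$ has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, transition probabilities $\Delta(s'\mid s,a)$, an observation function $\Omega:\mathcal S\to\mathcal O$, an initial state $s_0$, and a goal set $\mathcal G\subseteq\mathcal S$.

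**Definition 2.** An *$N$-bounded FSC* is a partial function
$$C:Q\times\mathcal O\to(\mathcal A\cup\{\mathtt{stop}\})\times Q,\qquad Q=\{q_0,\dots,q_{N-1}\}.$$
A *combined state* is a pair $\langle q,s\rangle\in Q\times\mathcal S$, and execution starts at $u_{\rm init}=\langle q_0,s_0\rangle$. Suppose $C(q,\Omega(s))=(a,q')$. If $a=\mathtt{stop}$, execution terminates in $s$. Otherwise it moves to $\langle q',s'\rangle$ with probability $\Delta(s'\mid s,a)$.

**Definition 3.** $\mathbf{LTER}(C)$ is the probability that $C$ executes $\mathtt{stop}$, and $\mathbf{LGT}(C)$ is the probability that it does so in a goal state.

**Problem 1.** Given $\mathcal P$, $N\ge1$ and $LGT^\star\in(0,1)$, find an $N$-bounded FSC with $\mathbf{LGT}\ge LGT^\star$.

**Problem 2.** Given also $LTER^\star\in(0,1)$, find one that in addition has $\mathbf{LTER}\ge LTER^\star$.

**Notation.** Let $X=\{\mathsf{goal},\mathsf{fail},\mathsf{noter}\}$ be the set of *outcomes*, and let $V=(Q\times\mathcal S)\cup X$. We identify each element of $V$ with its unit vector in $\mathbb R^V$. Vectors are compared coordinatewise, and $\mu|_X$ is $\mu$ with its coordinates outside $X$ set to zero.

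A controller $C$ defines a Markov chain on $V$ in which the outcomes are absorbing. The successor distribution $P_C(u)$ of a combined state $u=\langle q,s\rangle$ is:

- $\mathsf{goal}$ or $\mathsf{fail}$ if $C$ stops at $u$, according to whether $s\in\mathcal G$;
- $\mathsf{noter}$ if $C(q,\Omega(s))$ is undefined;
- the distribution in Definition 2 otherwise.

For a distribution $\mu$ on $V$ and a combined state $u$, put
$$
\operatorname{elim}_u(\mu)=
\begin{cases}
\dfrac{\mu-\mu(u)\,u}{1-\mu(u)}&\text{if }\mu(u)<1,\\[2mm]
\mathsf{noter}&\text{if }\mu(u)=1.
\end{cases}
$$
In both cases this is a distribution with no mass on $u$, and
$$\mu=\mu(u)\,u+(1-\mu(u))\operatorname{elim}_u(\mu).\tag{1}$$

## 3. Synthesizing controllers with Pandor

Pandor simulates a partial controller $C$ depth-first and branches whenever it needs a missing transition. It keeps a stack of distinct combined states $u_0,\dots,u_n$, where $u_k$ was entered with probability $p_k$. We group its $\alpha$ variables into *rows* $r_{-1},\dots,r_n\in\mathbb R^V$:
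$$r_k(x)=\alpha_x^{(k+1)}\quad(x\in X),\qquad r_k(u_j)=\alpha_{\rm loop}^{(j,k)}\quad(0\le j\le k),$$
with all other coordinates zero. Algorithm 1 restates Algorithms 2 and 3 of [8] in this notation. The numbers on the right are the line numbers there.

**Algorithm 1 (Pandor).** Start with $C$ empty and $n=-1$, and call AND-step$(u_{\rm init})$. When a branch is rejected, restore all variables to the latest choice point with an untried alternative. If there is none, report failure.

```
AND-step(π):
  r_n ← 0                                                   6–7, 47, 49
  for each w with π(w) > 0, in any order:
    OR-step(w, π(w))
    λ ← CalcLambda()
    if λ(goal) ≥ LGT*: accept (halt and output C)           11–12
    else if 1 − λ(fail) − λ(noter) < LGT*: reject           13–14
  r_{n−1} ← r_{n−1} + p_n · elim_{u_n}(r_n)                 17, 41–51
  pop the stack

OR-step(w, p):
  if w ∈ X: r_n ← r_n + p·w                                 21–24
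  else if w = u_k for some k ≤ n:                           25–30
    if p = p_{k+1} = … = p_n = 1: r_n ← r_n + p·noter
    else: r_n ← r_n + p·w
  else, with w = ⟨q,s⟩:                                     31–39
    if C(q,Ω(s)) is undefined: branch over all its values
    push w with probability p
    AND-step(P_C(w))

CalcLambda():
  λ ← r_n|X                                                 62
  for k = n down to 0:
    z ← 0
    for m = n down to k+1:
      z ← p_m · (z + r_m(u_k)/(1 − L_m))                    66–69
    L_k ← z + r_k(u_k)                                      70
    if L_k + λ(noter) = 1:                                  71–77
      L_k ← 0;  λ ← r_{k−1}|X + p_k·noter
    else: λ ← r_{k−1}|X + p_k·λ/(1 − L_k)                   78–82
  return λ
```

## 4. Problems with the printed pseudocode

Algorithm 1 settles some minor points in the way the text of [8] indicates. Success in line 12 ends the whole search, the choice in line 35 includes $\mathtt{stop}$, and the unassigned $C'$ in line 33 means $C$. Arithmetic is exact, so "$\approx1$" in line 71 means "$=1$". Two further points are substantive.

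- **C1.** CalcLambda does not change the stored $\alpha$ values. Its assignments in lines 73–74 are local to the call.
- **C2.** If $\alpha^{(n,n)}_{\rm loop}=1$, where lines 43 and 46 would divide by zero, the mass $p_n$ goes to $\mathsf{noter}$. This is the rule for such loops in [8, §5.4], and is the second case of $\operatorname{elim}$.

Completeness fails if the assignments in C1 persist. Take one action $a$, which leads from $s_0$ to a trap $t$ or a goal $g$ with probability $1/2$ each, and leaves $t$ and $g$ fixed. Let $s_0$ and $t$ share an observation different from that of $g$, and let $N=1$ and $LGT^\star=1/2$. Doing $a$ until $g$ is observed and then stopping solves the problem. But if $t$ is explored first, lines 74 and 43 each add $1/2$ to $\alpha^{(1)}_{\rm noter}$, and the branch is rejected. The only alternative, stopping at $s_0$, is rejected too.

The case in C2 also occurs. Change the example so that $t$ leads with equal probability to itself or to a new state, which has the same observation and leads back to $t$. The finished row of $t$ then has all its mass on $t$.

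From now on, Pandor means Algorithm 1.

## 5. Analysis of loopy planning

Consider one branch of the search up to some moment, and fix any $N$-bounded controller $D$ that extends the current $C$, possibly $C$ itself. Transitions are only added along a branch, so every distribution $P_C(w)$ used so far equals $P_D(w)$. We may therefore reason about the single chain $P=P_D$.

### 5.1. Replacing a state by a distribution

We attach two quantities to each $u\in V$. Neither depends on the stack.

- The *value* $v(u)$ is the distribution on $X$ that gives $\mathsf{goal}$ and $\mathsf{fail}$ the probabilities of reaching them from $u$, and gives $\mathsf{noter}$ the rest.
- The *distance* $d(u)$ is the length of a shortest path of positive probability from $u$ to $\{\mathsf{goal},\mathsf{fail}\}$, or $\infty$ if there is none.

Thus $v(x)=x$ for $x\in X$, and
$$v(u_{\rm init})(\mathsf{goal})=\mathbf{LGT}(D),\qquad v(u_{\rm init})(\mathsf{noter})=1-\mathbf{LTER}(D).\tag{2}$$
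Extend $v$ linearly to $\mathbb R^V$. For a distribution $\mu$, let $d(\mu)$ be the least distance in its support. Considering the first step from a combined state $u$ gives
$$v(u)=v(P(u)),\qquad d(u)=1+d(P(u)).\tag{3}$$

**Definition 4.** A distribution $\nu$ on $V$ is a *substitute* for $u$ if $v(\nu)=v(u)$ and $d(\nu)\le d(u)$.

Every $u$ is a substitute for itself. If $d(u)=\infty$, then $\mathsf{noter}$ is a substitute for $u$.

**Lemma 1.** *Let $u$ be a combined state, and let $\mu=\sum_w P(u)(w)\,\nu_w$, where $w$ ranges over the successors of $u$ and $\nu_w$ is a substitute for $w$. Then $\nu=\operatorname{elim}_u(\mu)$ is a substitute for $u$.*

*Proof.* By (3), $v(\mu)=v(u)$ and $1+d(\mu)\le d(u)$.

If $\mu(u)=1$, the inequality reads $1+d(u)\le d(u)$. So $d(u)=\infty$, and $\nu=\mathsf{noter}$ is a substitute.

If $\mu(u)<1$, applying $v$ to (1) and cancelling gives $v(\nu)=v(u)$. The condition $d(\nu)\le d(u)$ is trivial when $d(u)=\infty$. Otherwise the support of $\mu$ contains a state of smaller distance than $u$. That state is not $u$, so it remains in the support of $\nu$. ∎

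### 5.2. Returning from a call

**Lemma 2.** *Suppose OR-step$(w,p)$ was called with stack $u_0,\dots,u_n$ and has returned. Its only effect on $r_{-1},\dots,r_n$ was to add $p\,\nu$ to $r_n$, where $\nu$ is a substitute for $w$ supported on $X\cup\{u_0,\dots,u_n\}$.*

*Proof.* We use induction on the order in which calls return. A call that does not recurse has $\nu=w$, unless it finds $w$ on a cycle of probability-one transitions. In that case $d(w)=\infty$ and $\nu=\mathsf{noter}$.

Any other call pushes $w$ and runs OR-step on each successor of $w$. By induction, the finished row $r_{n+1}$ has the form of $\mu$ in Lemma 1 for the state $w$, and is supported on $X\cup\{u_0,\dots,u_n,w\}$. The call then adds $p\operatorname{elim}_w(r_{n+1})$ to $r_n$. Lemma 1 applies, and elimination removes $w$ from the support. ∎

### 5.3. Bounding the outcome probabilities

To analyze CalcLambda, we complete the unfinished rows by letting each unexplored successor be its own substitute.

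**Lemma 3.** *CalcLambda never divides by zero, and it returns $\lambda\le v(u_{\rm init})$. Equality holds if the stack is empty.*

*Proof.* Let $\pi_k$ be the argument of the AND-step that owns $r_k$, so $\pi_{-1}=u_{\rm init}$ and $\pi_k=P(u_k)$ for $k\ge0$. For $k=n,\dots,-1$ in turn, define
$$\mu_k=r_k+p_{k+1}\nu_{k+1}+\sum_{w\text{ not yet tried at level }k}\pi_k(w)\,w,\qquad \nu_k=\operatorname{elim}_{u_k}(\mu_k),$$
omitting the middle term for $k=n$ and omitting $\nu_{-1}$. By Lemma 2, and inductively by Lemma 1, $\mu_k$ is $\pi_k$ with each state replaced by a substitute. In particular, $\mu_k$ is a distribution and $v(\mu_{-1})=v(u_{\rm init})$.

Call a number $L$ *admissible at $m$* if $0\le L<1$ and $L\le\mu_m(u_m)$. For such an $L$ and any $y\ne u_m$, equation (1) gives $\mu_m(y)\le(1-L)\,\nu_m(y)$. Hence
$$r_{m-1}(y)+p_m\,\frac{\mu_m(y)}{1-L}\ \le\ \mu_{m-1}(y).\tag{4}$$

We claim that before round $k$ of the outer loop, $0\le\lambda\le\mu_k$ and $L_m$ is admissible at $m$ for all $k<m\le n$. This holds for $k=n$. Assume it for some $k\ge0$.

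*The inner loop.* Before pass $m$, we have $z\ge0$ and $z+r_m(u_k)\le\mu_m(u_k)$. Indeed, this is true for $m=n$. Pass $m$ then produces $0\le z\le p_m\,\mu_m(u_k)/(1-L_m)$, so (4) with $y=u_k$ gives it for $m-1$. At the end, $0\le L_k\le\mu_k(u_k)$, and therefore
$$L_k+\lambda(\mathsf{noter})\le\mu_k(u_k)+\mu_k(\mathsf{noter})\le1.$$

*The update.* If the left side equals $1$, then $\mu_k$ is supported on $\{u_k,\mathsf{noter}\}$, so $\nu_k=\mathsf{noter}$. The new $\lambda$ is $r_{k-1}|_X+p_k\nu_k\le\mu_{k-1}$, and the new $L_k=0$ is admissible. Otherwise $L_k<1$ is admissible, and (4) with $m=k$ and $y\in X$ shows that the new $\lambda$ is at most $\mu_{k-1}$. This proves the claim for $k-1$.

The returned $\lambda$ is thus at most $\mu_{-1}$. It is supported on $X$, so
$$\lambda=v(\lambda)\le v(\mu_{-1})=v(u_{\rm init}).$$
If the stack is empty, the outermost OR-step has returned. Lemma 2 then gives $\lambda=r_{-1}=\mu_{-1}$, so equality holds. ∎

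### 5.4. Correctness of the search

**Theorem 1.** *For every finite planning problem $\mathcal P$, every $N\ge1$ and every $LGT^\star\in(0,1)$, Pandor (Algorithm 1) terminates and is sound and complete. Any controller it returns is $N$-bounded and has $\mathbf{LGT}\ge LGT^\star$, and it returns a controller whenever one with these properties exists.*

*Proof.* **Termination.** The stack holds at most $N|\mathcal S|$ states, and all loops and choices are finite, so the search tree is finite. If a branch reaches the tests of the outermost AND-step, the coordinates of $\lambda$ sum to $1$ by Lemma 3, and one of the two tests applies. So every branch ends in acceptance or rejection, and the empty stack is never popped.

**Soundness.** An accepted $C$ is $N$-bounded by construction. Lemma 3 and (2), with $D=C$, give
$$\mathbf{LGT}(C)\ge\lambda(\mathsf{goal})\ge LGT^\star.$$

**Completeness.** Let $D$ be a solution. Fill in its undefined transitions arbitrarily, which preserves all its terminating runs. Consider the branch that always chooses the transition of $D$. At every test on this branch, Lemma 3 and (2) give
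$$1-\lambda(\mathsf{fail})-\lambda(\mathsf{noter})\ge\mathbf{LGT}(D)\ge LGT^\star.$$
The branch is never rejected, so it ends in acceptance. The search reaches it unless it has already accepted another. ∎

### 5.5. Adding a bound on termination

For Problem 2, Algorithm 4 of [8] changes only the two tests:

- accept if $\lambda(\mathsf{goal})\ge LGT^\star$ and $\lambda(\mathsf{goal})+\lambda(\mathsf{fail})\ge LTER^\star$;
- reject if $1-\lambda(\mathsf{fail})-\lambda(\mathsf{noter})<LGT^\star$ or $1-\lambda(\mathsf{noter})<LTER^\star$.

**Theorem 2.** *With these tests, Algorithm 1 terminates and is sound and complete for Problem 2.*

*Proof.* The lemmas do not depend on the tests, and the new tests are again complementary when the coordinates of $\lambda$ sum to $1$. Lemma 3 and (2) also give
$$\lambda(\mathsf{goal})+\lambda(\mathsf{fail})\le\mathbf{LTER}(D)\le1-\lambda(\mathsf{noter}).$$
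Repeat the proof of Theorem 1, adding the left inequality for soundness and the right one for completeness. ∎

## 6. Related Work

The algorithm and both theorem statements are due to Treszkai and Belle [8], who build on [7]. So is the outer argument of Section 5.4, which follows the branch of a good controller. We know of no proof of these theorems other than theirs. Our numbering and our comments on the pseudocode refer to the arXiv version.

Our contribution replaces their Lemmas 1–10. Those lemmas define families of looping and goal histories relative to the current stack by nine conditions, factor goal histories uniquely, and sum geometric series. They then give a bound with an equality case for each kind of variable, and assert that these survive when the stack shrinks. Three changes remove most of that work:

- Our invariant refers only to $v$ and $d$, which do not change with the stack.
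- The three outcomes and the loop probabilities are coordinates of one vector, and are treated together.
- Exactness of CalcLambda is required only for the empty stack. Elsewhere it can fail: in [8, Fig. 2.3], just after both back edges are found, the recursion gives $L_0=1/2$ although the return probability is $1$.

The ingredients of the invariant are classical. The operation $\operatorname{elim}$ is the self-loop step of state elimination for Markov chains [4], used in probabilistic model checking in [3, 6]. Closest to our setting, Hahn and Hartmanns [5] interleave elimination with the exploration of a fixed chain, and observe that each closed communicating class collapses to a single self-loop. Pairing preservation of value with progress along a shortest path is a standard device for constructing optimal reachability policies [1, §10.6]. We borrow these ideas, but the proofs above invoke no result from these works.

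## 7. Conclusions and Discussion

With the corrections of Section 4, Pandor performs state elimination along a depth-first search, and its soundness and completeness follow from the fact that elimination preserves substitutes. The search uses just two properties of CalcLambda: it bounds the outcome distribution from below for every extension of the current controller, and it is exact at the end. Any cheaper routine with these properties could take its place. Our analysis does not cover floating-point arithmetic, for which the equality tests would need separate treatment.
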